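# Tangent Hint Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies an $\ell_2$ radius that does not grow with the input dimension $d$, so its $\ell_\infty$ radius decays like $d^{-1/2}$. Li, Zhang, Xie and Li (2022) obtained an $\ell_2$ radius of order $\sqrt d$ for base classifiers with a concentration property. Their result needs exact probabilities, and the growth disappears under sampling error.

We determine what concentration is worth with finitely many samples: **the optimal $\ell_2$ radius is $d^{1/4}$, up to logarithmic factors.** We introduce **T**angent **H**int **R**andomized **S**moothing (**THRS**), which gives a denoiser a second noisy sample that describes the clean input. For every data distribution on $[0,1]^d$, one THRS mechanism works for all base classifiers. With a constant number of classifier evaluations, it certifies $\ell_2$ radius $\Omega(d^{1/4})$ and $\ell_\infty$ radius $\Omega(d^{-1/4})$ at the concentrated inputs, apart from a set of arbitrarily small probability. Conversely, no black-box defense with polynomially many evaluations can guarantee a better exponent. These results concern information and sample size. The mechanism depends on the unlabeled data distribution and need not be efficiently computable.

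## 1. Introduction

A certified defense returns a label together with a guarantee that no small perturbation changes it. Randomized smoothing (Cohen et al., 2019) builds such a defense from any base classifier by voting over noisy copies of the input. With noise level $\sigma$ and $N$ samples, it certifies an $\ell_2$ radius of at most $O(\sigma\sqrt{\log N})$. The resulting $d^{-1/2}$ rate in $\ell_\infty$ is known as the curse of dimensionality.

Double sampling randomized smoothing (DSRS; Li et al., 2022) asks whether additional information can remove this curse. It considers base classifiers that are *concentrated*, meaning almost everywhere constant on a ball of radius about $\sigma\sqrt d$ around the input. For these, two prediction probabilities certify radius $\Omega(\sigma\sqrt d)$. However, one of the probabilities must be known to equal one. Li et al. observe that replacing it by a confidence bound suppresses the growth in $d$.

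This leaves two questions.

***Q1**: Under concentration, can finitely many samples certify a radius that grows polynomially with $d$?*

***Q2**: What is the best exponent, and what information is needed to reach it?*

We answer both for the measure used in evaluations, the fraction of test inputs that are certified. The additional information we use is the unlabeled data distribution. We use it to choose a list of smooth features. THRS draws the usual Gaussian sample and evaluates, at that sample, the tangent plane of each feature at the clean input. A denoiser receives noisy versions of these values, which we call *hints*.

A hint is about as informative as the feature itself, but it changes only to second order when the input is perturbed. This turns a loss of $\sqrt d$ into a loss of $d^{1/4}$.

| Method, under concentration at radius $\Theta(\sqrt d)$ | Classifier evaluations | $\ell_2$ radius | $\ell_\infty$ radius |
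|---|---|---|---|
| Gaussian smoothing | $N$ | $O(\sqrt{\log N})$ | $O(\sqrt{\log N/d})$ |
| DSRS | exact probabilities | $\Omega(\sqrt d)$ | $\Omega(1)$ |
| **THRS, on every data distribution** | $O(1)$ | $\Omega(d^{1/4})$ | $\Omega(d^{-1/4})$ |
| **Any defense, on some data distribution** | $\mathrm{poly}(d)$ | $\widetilde O(d^{1/4})$ | $\widetilde O(d^{-1/4})$ |

Our *contributions* are the following.

- We define THRS and give a closed-form certificate that is valid at every input and for every base classifier.
- We show that THRS converts concentration at radius $R$ into a certified radius $\Omega(R/H^{1/4})$, where $H$ is the entropy of the data at a scale proportional to $R$. In the setting of DSRS, $H=O(d)$.
- We prove a matching lower bound against all black-box defenses, including adaptive ones that know the data distribution.
- We show that neither the hints nor the knowledge of the data can simply be dropped.

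**Related Work.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) prove the $d^{-1/2}$ barrier for additive noise. Tighter certificates use derivatives (Mohapatra et al., 2020; Levine et al., 2020) or several noise distributions (Li et al., 2022; Ettedgui et al., 2022). Shu et al. (2024) improve the constant in the $\Omega(\sqrt d)$ bound of DSRS, again with exact probabilities. We know of no earlier finite-sample guarantee that improves the exponent for arbitrary data and arbitrary concentrated classifiers.

Without hints, THRS is a form of denoised smoothing (Salman et al., 2020; Carlini et al., 2023; Xiao et al., 2023). Lyu et al. (2024) analyze several noisy looks at an input by composition. Our proofs borrow the regularization of Lasry and Lions (1986) and the random Fourier features of Rahimi and Recht (2007). Our stopping argument is the entropy argument of correlation rounding (Barak et al., 2011), and is close in spirit to private multiplicative weights (Hardt and Rothblum, 2010). With ordinary composition, that argument loses $\sqrt H$. The tangent hint is what gives the fourth root.

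## 2. Preliminaries and Background

We write $\|\cdot\|$ for the Euclidean norm and $B(x,R)$ for the closed Euclidean ball. Logarithms are natural. A *base classifier* is a measurable map $F:\mathbb R^d\to[C]$. Test inputs $X$ are drawn from a distribution $\mu$.

**Definition 1 (Concentration).** $F$ is *$R$-concentrated at $x$* if it equals one label, denoted $y_F(x)$, Lebesgue-almost everywhere on $B(x,R)$.

For fixed $P_{\mathsf{con}}\in(0,1)$, the $(\sigma,P_{\mathsf{con}})$-concentration property of Li et al. is this condition with $R=(1+o(1))\sigma\sqrt d$ and with $y_F(x)$ the true label.

**Definition 2 (Certified Defense).** An *$N$-query defense* is a randomized algorithm $A$ that receives $x$, evaluates $F$ at no more than $N$ adaptively chosen points, and outputs a label or abstains.

It is *$\alpha$-sound at $\ell_p$ radius $r$* if, for every $F$, there is a classifier $\widetilde F$ with the following property. For all $x$ and $y$, if $\widetilde F$ is not identically $y$ on the closed $\ell_p$ ball of radius $r$ around $x$, then $\Pr[A^F(x)=y]\le\alpha$.

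Its *miss rate* is
$$\mathrm{miss}_R(A,F)=\Pr\big[F\text{ is $R$-concentrated at }X\text{ and }A^F(X)\ne y_F(X)\big].$$

Soundness is required at all inputs, including those outside the support of $\mu$. Only the miss rate is an average. If $F$ is concentrated with the true label on a fraction $p$ of the inputs, then the certified accuracy is at least $p-\mathrm{miss}_R(A,F)$. Soundness at $\ell_2$ radius $r$ implies soundness at $\ell_\infty$ radius $r/\sqrt d$.

**Definition 3 (Entropy at a Scale).** $\mu$ has *entropy at most $H$ at scale $s$* if there is a measurable quantizer $q$ with countable range such that $\|q(X)-X\|\le s$ almost surely and $q(X)$ has Shannon entropy at most $H$.

## 3. THRS Overview

Fix noise levels $0<a\le s$ and a quantizer $q$ at scale $s$. A *feature* is a differentiable function $f:\mathbb R^d\to\mathbb R$ such that, for all $x,x'$,
$$\|\nabla f(x)\|\le1,\qquad \|\nabla f(x)-\nabla f(x')\|\le\|x-x'\|/s.\tag{1}$$

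Given features $f_1,\dots,f_K$, THRS processes an input $x$ as follows.

1. **First sample.** Draw $V=x+aZ$, where $Z\sim\mathcal N(0,I_d)$.
2. **Second sample.** With independent standard Gaussians $W_j$, draw the hints
$$Y_j=f_j(x)+\langle\nabla f_j(x),V-x\rangle+sW_j,\qquad j=1,\dots,K.\tag{2}$$
3. **Denoising.** Draw $\widehat X$ from the posterior law of $q(X)$ given the observation $(V,Y_1,\dots,Y_K)$, computed under the prior $X\sim\mu$.
4. **Classification.** Return $F(\widehat X+U)$, where $U$ is uniform on $B(0,s)$.

The observation has a positive density for every input, so Bayes' formula defines step 3 for every observation. The noise $U$ only serves to avoid the null sets allowed by Definition 1.

Let $g_y(x)$ be the probability that this procedure returns $y$. The smoothed classifier is $\widetilde F(x)=\arg\max_y g_y(x)$.

**Why tangent planes.** Releasing $f(x)+sW$ would cost about $(r/s)^2$ in KL divergence against a perturbation of size $r$. Releasing $f(V)$ would cost nothing beyond $V$ itself, but $f(V)$ can differ from $f(x)$ by $a\sqrt d$.

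The tangent plane avoids both problems. Its value at $V$ differs from $f(x)$ by a Gaussian of standard deviation at most $a$. Moreover, the tangent planes at two nearby inputs almost agree at $V$. When $r$ is comparable to $a$, each hint costs only about $(r/s)^4$.

## 4. Theoretical Analysis of THRS

We first give the certificate. We then show that suitable features make it succeed on any data distribution, and that its exponent is optimal.

### THRS is sound for every choice of features.

**Theorem 1.** *Suppose $Ka^4\le s^4$. For every base classifier and every label $y$, the function $\arcsin\sqrt{g_y}$ is $(1/a)$-Lipschitz on $\mathbb R^d$. Hence, if $P_A=g_y(x)>1/2$, then $\widetilde F=y$ on the open $\ell_2$ ball around $x$ of radius*
$$a\left(\arcsin\sqrt{P_A}-\frac\pi4\right).$$

*Proof sketch.* The full proof is in Appendix A.1. The chain rule splits the KL divergence between two observations into the cost of $V$ and the cost of the hints given $V$. By (1), all $K$ hints together cost no more than $V$, to leading order. ∎

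### THRS certifies $\Omega(d^{1/4})$ radius with a constant number of samples.

**Theorem 2.** *Let $\mu$ be any distribution on $\mathbb R^d$, let $R>0$, and let $\varepsilon,\alpha\in(0,1)$. Put*
$$L=\sqrt{\ln(200/\varepsilon)},\qquad s=\frac{R}{6L},$$
*and suppose that $\mu$ has entropy at most $H$ at scale $s$, where $H\ge1$. Then there is a THRS defense $A$, chosen independently of the base classifier, with the following properties.*

1. *It makes $\lceil50\ln(1/\alpha)\rceil$ queries.*
2. *It is $\alpha$-sound at $\ell_2$ radius*
$$r=\frac{R}{100L}\left(\frac{\varepsilon}{H}\right)^{1/4}.$$
3. *Every base classifier $F$, with any number of classes, has $\mathrm{miss}_R(A,F)\le\varepsilon+\alpha$.*

*Proof sketch.* The full proof is in Appendix A.2. As long as the denoiser fails to preserve some feature, we add that feature to the list. Each addition reveals $\Omega(\varepsilon)$ nats about $q(X)$, so we stop after $O(H/\varepsilon)$ additions.

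At that point the denoiser approximately preserves every feature, and therefore every Lipschitz function. We apply this to a signed distance from the decision boundary of $F$. Theorem 1 then allows $a\approx s(\varepsilon/H)^{1/4}$. ∎

**Corollary 3.** *Let $\mu$ be any distribution on $[0,1]^d$, and let $R=\sigma\sqrt d$ with $0<\sigma\le1$. Then Theorem 2 holds with $\ell_2$ radius $c\,d^{1/4}$ and $\ell_\infty$ radius $c\,d^{-1/4}$, where*
$$c=\frac{\sigma}{100L}\left(\frac{\varepsilon}{\ln\lceil3L/\sigma\rceil}\right)^{1/4}.$$

*Proof.* Split $[0,1]$ into $\lceil3L/\sigma\rceil$ equal intervals and round each coordinate to the midpoint of its interval. The error is at most $\sigma\sqrt d/(6L)=s$, so we may take $H=d\ln\lceil3L/\sigma\rceil$. ∎

> **Remark.** (1) At confidence $99.9\%$, the defense evaluates the classifier $346$ times, in any dimension.
>
> (2) The classifier may be concentrated on any fraction of the inputs and may behave arbitrarily elsewhere. It may also be chosen after $\mu$ and the features are known.
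>
> (3) Nothing is assumed about the geometry of the data. If the data have small intrinsic dimension, then $H$ is small and the radius improves accordingly.

### No black-box defense has a better exponent.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are constants $m_0$ and $C_\varepsilon$ such that the following holds. Let $m\ge m_0$, $d\ge200m$ and $m\le N\le\exp(m^{1/7})$. There is a distribution $\mu$, uniform on $2^m$ points of $[0,1]^d$, with this property. For every $N$-query defense $A$ that is $\alpha$-sound at $\ell_\infty$ radius*
$$r=C_\varepsilon\,\frac{(\ln N)^{3/2}}{m^{1/4}},$$
*or at $\ell_2$ radius $r\sqrt d$, there is a binary base classifier $F$ such that:*

1. *with probability at least $1-\varepsilon$, $F$ is constant on $B(X,\sqrt d/10)$;*
2. $\Pr[A^F(X)=F(X)]\le\frac{1+\alpha}{2}+\varepsilon$.

*Proof sketch.* The full proof is in Appendix A.3. We label the cube $\{\pm1\}^m$ by the sign of a smooth Gaussian field. At most vertices, the label is constant within Hamming distance about $\sqrt m$.

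Now consider two runs of the defense started at Hamming distance $O(\log N)$. Their distant queries reveal almost nothing about the starting label, and their nearby queries can be answered separately. One classifier can therefore make the two runs certify opposite labels.

Finally, we embed the cube so that Euclidean distance behaves like the square root of Hamming distance. This turns the ratio $\sqrt m$ into $m^{1/4}$. ∎

> **Remark.** (1) Guessing a label at random is already correct half of the time. With $m=\lfloor d/200\rfloor$, Corollary 3 and Theorem 4 therefore determine the optimal exponent whenever $\log N=d^{o(1)}$. Smaller values of $m$ show that the dependence on $H$ is also optimal up to logarithmic factors.
>
> (2) The defense may depend arbitrarily on $\mu$. It may use any smoothing distribution, any additional distributions, and unlimited computation. In particular, no sampling scheme in this range guarantees the $\Omega(\sqrt d)$ radius that DSRS obtains from exact probabilities.

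### Both the hints and the data distribution matter.

One might suspect that an ideal denoiser alone explains Theorem 2. The next statement rules this out.

**Proposition 5.** *There are a distribution $\mu$ on $[0,1]^d$ and a binary classifier $F$, which is $(\sqrt d/4)$-concentrated at every data point, such that for every $\tau>0$ and every possibly randomized rule $G$,*
$$\Pr[G(X+\tau Z)=F(X)]\le\tfrac12+\tfrac12\sqrt{\tau^{-2}+6/d}.$$

Thus, at the noise level $a=\Theta(d^{1/4})$ used by THRS, the first sample alone can be useless, whatever denoiser or retrained classifier follows it.

A defense that must work for all data distributions at once must work for every point mass. For such a defense the familiar barrier returns.

**Proposition 6.** *There is a constant $C_0$ such that the following holds for all large $d$ and all $d\le N\le\exp(d^{1/7})$. Suppose an $N$-query defense is $\alpha$-sound at $\ell_\infty$ radius $C_0\ln N/\sqrt d$. Then there are $x\in[0,1]^d$ and a classifier $F$, constant on $B(x,\sqrt d/10)$, such that*
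$$\Pr[A^F(x)=F(x)]\le\frac{1+\alpha}2+0.01.$$

Both propositions are proved in Appendix A.4.

## 5. THRS Construction Method

We now describe the defense of Theorem 2. With $L$, $s$ and $H$ as in that theorem, set
$$\beta=\frac{\varepsilon}{200}=e^{-L^2},\qquad a=s\left(\frac\beta H\right)^{1/4}.\tag{3}$$

### 5.1 Selecting the Features

**Algorithm 1.**

1. Start with an empty list of features.
2. Let $X\sim\mu$, and let $\widehat X$ be the denoised point produced from $X$ with the current list.
3. If some feature $f$ satisfies
$$\Pr\big[\,|f(X)-f(\widehat X)|>(4L+1)s\,\big]>5\beta,\tag{4}$$
append it to the list and return to step 2. Otherwise, stop.

Condition (4) concerns the joint law of $(X,\widehat X)$. The output is therefore one deterministic list, which is used for all inputs and all classifiers.

**Lemma 7.** *Algorithm 1 stops with $K\le H/\beta$ features.*

The proof is in Appendix B. By (3), the resulting list satisfies the hypothesis $Ka^4\le s^4$ of Theorem 1.

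### 5.2 Accounting for Sampling Error

**Algorithm 2.** On input $x$, run the procedure of Section 3 independently $N=\lceil50\ln(1/\alpha)\rceil$ times. If one label is returned in at least $85\%$ of the runs, output it with radius $a/4$. Otherwise, abstain.

By Hoeffding's inequality and $e^{-2N(0.1)^2}\le\alpha$,
$$
\begin{aligned}
g_y(x)\le0.75\ &\Longrightarrow\ \Pr[A^F(x)=y]\le\alpha,\\
g_y(x)\ge0.95\ &\Longrightarrow\ \Pr[A^F(x)=y]\ge1-\alpha.
\end{aligned}\tag{5}
$$

## 6. Conclusion

Additional information does improve the exponent in the curse of dimensionality with finitely many samples, but it cannot remove the curse. Under the concentration property of Li et al., knowledge of the unlabeled data raises the guaranteed $\ell_\infty$ radius from $d^{-1/2}$ to $d^{-1/4}$. No black-box defense with polynomially many queries has a better exponent. Appendix C discusses the limitations.

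## Appendix A. Proofs in Section 4

### A.1 Proof of Theorem 1

Fix $x,x'$ and put $t=\|x-x'\|$. Let $\mathcal P_x$ be the law of $(V,Y_1,\dots,Y_K)$ on input $x$.

Given $V=x+aZ$, the hints are independent Gaussians of variance $s^2$ under both $\mathcal P_x$ and $\mathcal P_{x'}$. Their means differ by
$$D_j=\big[f_j(x)-f_j(x')-\langle\nabla f_j(x'),x-x'\rangle\big]+a\,\langle\nabla f_j(x)-\nabla f_j(x'),Z\rangle .$$

By (1), the bracket has absolute value at most $t^2/(2s)$. Under $\mathcal P_x$, the second term is centered and has variance at most $a^2t^2/s^2$. The chain rule and $Ka^4\le s^4$ give
$$\mathrm{KL}(\mathcal P_x\,\|\,\mathcal P_{x'})\le\frac{t^2}{2a^2}+\frac K{2s^2}\left(\frac{t^4}{4s^2}+\frac{a^2t^2}{s^2}\right)\le\frac{t^2}{a^2}+\frac{t^4}{8a^4}.\tag{6}$$

Steps 3 and 4 use the input only through the observation. By data processing, (6) also bounds the KL divergence between the Bernoulli laws with means $g_y(x)$ and $g_y(x')$.

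Write $g_y=\sin^2\theta$ with $\theta\in[0,\pi/2]$. By Jensen's inequality, that divergence is at least
$$-2\ln\big(\sin\theta(x)\sin\theta(x')+\cos\theta(x)\cos\theta(x')\big)=-2\ln\cos\big(\theta(x)-\theta(x')\big),$$
which is at least $(\theta(x)-\theta(x'))^2$.

Apply this bound to $n$ equal pieces of the segment from $x$ to $x'$:
$$|\theta(x)-\theta(x')|\le\sqrt{\frac{t^2}{a^2}+\frac{t^4}{8n^2a^4}}.$$
Letting $n\to\infty$ shows that $\theta$ is $(1/a)$-Lipschitz. Finally, $\theta>\pi/4$ is equivalent to $g_y>1/2$, which implies $\widetilde F=y$. ∎

### A.2 Proof of Theorem 2

We first pass from Lipschitz functions to features. The construction is due to Lasry and Lions (1986), and we include its short proof.

**Lemma 8.** *For every 1-Lipschitz $h:\mathbb R^d\to\mathbb R$ there is a feature $f$ with $|f-h|\le s$ everywhere.*

*Proof.* Define
$$h_1(z)=\inf_w\Big\{h(w)+\frac{\|z-w\|^2}{4s}\Big\},\qquad f(x)=\sup_z\Big\{h_1(z)-\frac{\|x-z\|^2}{2s}\Big\}.$$
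Both functions are 1-Lipschitz, since each is an infimum or supremum of translates of a 1-Lipschitz function plus constants. Optimizing over the length of the displacement gives
$$h-s\le h_1\le h,\qquad h_1\le f\le h_1+s/2.$$
Hence $|f-h|\le s$.

The function $f(x)+\|x\|^2/(2s)$ is a supremum of affine functions, so it is convex. Likewise, $h_1(z)-\|z\|^2/(4s)$ is concave. Expanding the squares gives
$$f(x)-\frac{\|x\|^2}{2s}=\sup_z\Big\{h_1(z)-\frac{\|z\|^2}{4s}-\frac{\|z-2x\|^2}{4s}\Big\}.$$
The expression in braces is jointly concave in $(x,z)$, so its supremum over $z$ is concave in $x$.

Every mollification of $f$ therefore has Hessian between $-I/s$ and $I/s$. Passing to the limit shows that $f$ is differentiable with a $(1/s)$-Lipschitz gradient. ∎

Now fix the output of Algorithm 1 and any base classifier $F$. For each label $c$, let $\rho_c(x)$ be the largest $t\in[0,R]$ such that $F=c$ almost everywhere on $B(x,t)$. The value $t=0$ always qualifies. The classifier is $R$-concentrated at $x$ with label $y$ exactly when $\rho_y(x)=R$.

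**Lemma 9.** *Let $\mathcal B$ be the event that $\rho_y(X)=R$ and $\rho_y(\widehat X)<s$ for some $y$. Then $\Pr[\mathcal B]\le\varepsilon/20$.*

*Proof.* Each $\rho_c$ is 1-Lipschitz. If $c\ne c'$ and both $\rho_c(x)$ and $\rho_{c'}(x')$ are positive, then the corresponding open balls are disjoint. Hence
$$\rho_c(x)+\rho_{c'}(x')\le\|x-x'\|.$$
In particular, at most one $\rho_c$ is positive at each point. It follows that $h_\xi=\sum_c\xi_c\rho_c$ is 1-Lipschitz for every $\xi\in\{\pm1\}^C$.

No feature satisfies (4) when Algorithm 1 stops. By Lemma 8, for every $\xi$,
$$\Pr\big[\,|h_\xi(X)-h_\xi(\widehat X)|>(4L+3)s\,\big]\le5\beta.\tag{7}$$

Choose $\xi$ uniformly at random and independently of everything else, and fix an outcome in $\mathcal B$ with label $y$. Then $\xi_yh_\xi(X)=R$. There are two cases.

- If $\rho_c(\widehat X)=0$ for all $c\ne y$, then $\xi_yh_\xi(\widehat X)<s$.
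- If $\rho_c(\widehat X)>0$ for some $c\ne y$, then $\xi_yh_\xi(\widehat X)<0$ whenever $\xi_c\ne\xi_y$.

In both cases, with probability at least $1/2$ over $\xi$,
$$|h_\xi(X)-h_\xi(\widehat X)|>R-s=(6L-1)s\ge(4L+3)s,$$
where we used $L\ge2$. Averaging (7) over $\xi$ gives $\Pr[\mathcal B]\le10\beta=\varepsilon/20$. ∎

*Proof of Theorem 2.* Let $A$ be Algorithm 2 with the features of Algorithm 1. Theorem 1 applies by Lemma 7.

*Soundness.* If $g_y(x)\ge3/4$, then Theorem 1 certifies radius at least $a\pi/12>a/4$. The first line of (5) therefore shows that $A$ is $\alpha$-sound at radius
$$\frac a4=\frac{R}{24L}\left(\frac{\varepsilon}{200H}\right)^{1/4}\ge\frac{R}{100L}\left(\frac\varepsilon H\right)^{1/4}.$$

*Miss rate.* If $\rho_y(\widehat X)\ge s$, then $F(\widehat X+U)=y$ almost surely. So at each concentrated input $x$,
$$1-g_{y_F(x)}(x)\le\Pr[\mathcal B\mid X=x].$$
By Lemma 9 and Markov's inequality, the concentrated inputs with $g_{y_F(x)}(x)<0.95$ have probability at most $\varepsilon$. At every other concentrated input, the second line of (5) bounds the failure probability by $\alpha$. ∎

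### A.3 Proof of Theorem 4

Let $\Delta$ denote Hamming distance on $\{\pm1\}^m$.

**Lemma 10.** *For $d\ge200m$ and every integer $T\ge1$, there is an injective map $\psi:\{\pm1\}^m\to[0,1]^d$ such that:*

1. *$\|\psi(u)-\psi(v)\|_\infty\le\Delta(u,v)/\sqrt T$ for all $u,v$;*
2. *$\|\psi(u)-\psi(v)\|>\sqrt d/5$ whenever $\Delta(u,v)\ge T$.*

*Proof.* Independently for each $i\in[d]$, draw $\omega_i$ uniformly from $[-1,1]^m$ and $b_i$ uniformly from $[0,2\pi]$. Set
$$\psi_i(u)=\tfrac12+\tfrac12\cos\big(\langle\omega_i,u\rangle/\sqrt T+b_i\big).$$
Property 1 always holds, and $\psi$ is almost surely injective.

Let $z=2/\sqrt T$. Since $0<\sin z/z\le e^{-z^2/6}$ for $0<z\le2$, any pair with $\Delta(u,v)\ge T$ satisfies
$$\mathbb E\big(\psi_i(u)-\psi_i(v)\big)^2=\frac14\left(1-\Big(\frac{\sin z}z\Big)^{\Delta(u,v)}\right)\ge\frac{1-e^{-2/3}}4>0.12.$$
By Hoeffding's inequality, $\|\psi(u)-\psi(v)\|^2\le0.04d$ has probability at most $e^{-0.0128d}$. A union bound finishes the proof, because $4^me^{-0.0128d}<1$. ∎

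**Parameters.** Put
$$\eta=\frac{\varepsilon^2}{12},\qquad k=\Big\lceil8\ln\frac{2N}{\eta^2}\Big\rceil,\qquad T=\left\lfloor\frac{\eta^2}2\sqrt{\frac m{k\ln(2m+2)}}\right\rfloor .$$
For $m_0$ and $C_\varepsilon$ large enough, the assumptions on $N$ give
$$k\le T,\qquad k\le m/8,\qquad k/\sqrt T\le C_\varepsilon(\ln N)^{3/2}m^{-1/4}=r.$$
Let $\mu$ be uniform on the image of $\psi$.

**Reduction to the cube.** For a labeling $\ell:\{\pm1\}^m\to\{\pm1\}$, define $F_\ell(x)=\ell(v)$, where $\psi(v)$ is the data point nearest to $x$. Ties are broken in a fixed order. Each query to $F_\ell$ reads one value of $\ell$. We may thus regard $A$ as an algorithm $A^\ell(u)$ that reads $\ell$ at no more than $N$ distinct vertices.

If $x\in B(\psi(u),\sqrt d/10)$, then its nearest data point is within $\sqrt d/5$ of $\psi(u)$. Call $u$ *stable* for $\ell$ if $\ell$ is constant within Hamming distance $T$ of $u$. By Lemma 10, $F_\ell$ is constant on $B(\psi(u),\sqrt d/10)$ whenever $u$ is stable.

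**A random labeling.** Let $(G_v)$ be a centered Gaussian field on the cube with covariance $e^{-k\Delta(u,v)/m}$. This is a valid covariance, because it is a tensor product of positive semidefinite $2\times2$ matrices. Let $(E_v)$ be independent of $G$ and of each other, and uniform on $[-\eta,\eta]$. Set
$$\ell(v)=\mathrm{sign}(G_v+E_v).$$

**Lemma 11.** *Each vertex $u$ is stable for $\ell$ with probability at least $1-3\eta$.*

*Proof.* At most $(m+1)^T$ vertices $v$ satisfy $\Delta(u,v)\le T$, and each has $\mathrm{Var}(G_v-G_u)\le2kT/m$. The standard bound on Gaussian maxima gives
$$\mathbb E\max_{\Delta(u,v)\le T}|G_v-G_u|\le2T\sqrt{\frac{k\ln(2m+2)}m}\le\eta^2.$$
So the maximum exceeds $\eta$ with probability at most $\eta$. Also, $\Pr[|G_u|\le2\eta]\le2\eta$. Outside these two events, every such $G_v+E_v$ has the sign of $G_u$. ∎

**Two runs with opposite labels.** Independently of $(G,E)$, draw a uniform vertex $u$ and an independent uniform set $S$ of $k$ coordinates. Let $u'$ be $u$ with the coordinates in $S$ flipped. Define
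$$G'_v=G_v-2G_u\,e^{-k\Delta(u,v)/m},\qquad \ell'(v)=\mathrm{sign}(G'_v+E_v).$$

For fixed $u$, the field $G_v-G_ue^{-k\Delta(u,v)/m}$ is independent of $G_u$, and $G'$ is obtained by reversing the sign of $G_u$. Hence, given $(u,S)$, the field $G'$ has the same law as $G$. It follows that $(u',\ell')$ has the same law as $(u,\ell)$, and that each of these two pairs is independent of $S$.

If $|G_u|>\eta$ and $u'$ is stable for $\ell'$, then $\ell'(u')=\ell'(u)=-\ell(u)$. By Lemma 11,
$$\Pr[\ell'(u')=-\ell(u)]\ge1-4\eta.\tag{8}$$

We combine the two labelings into one:
$$\ell^*(v)=\begin{cases}\ell(v),&\Delta(v,u)<\Delta(v,u'),\\ \ell'(v),&\text{otherwise.}\end{cases}\tag{9}$$

**Lemma 12.** *With the same internal randomness, $A^{\ell}(u)$ and $A^{\ell^*}(u)$ differ with probability at most $\eta$. The same holds for $A^{\ell'}(u')$ and $A^{\ell^*}(u')$.*

*Proof.* Consider either of the runs $A^\ell(u)$ and $A^{\ell'}(u')$. It suffices to bound the probability that the run queries a vertex $v$ at which its labeling differs from $\ell^*$. Call a query *near* if it is within distance $m/4$ of the starting vertex of the run, and *far* otherwise.

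*Near queries.* A disagreement requires $v$ to be at least as close to the other starting vertex. This means that at least $k/2$ elements of $S$ lie among the at most $m/4$ coordinates where $v$ differs from the run's own starting vertex. The run is independent of $S$. By Hoeffding's inequality for sampling without replacement, the probability is at most $e^{-k/8}$ per query.

*Far queries.* In either run, a far query has $\Delta(u,v)\ge m/4-k\ge m/8$. Therefore
$$|G_v-G'_v|\le2|G_u|e^{-k/8}.$$
A disagreement requires $\ell(v)\ne\ell'(v)$. Condition on $u$, $S$, $G$, the internal randomness, and the values of $E$ at the earlier queries. The next vertex $v$ is then determined, and $E_v$ is still uniform. The two labels differ with conditional probability at most $|G_v-G_v'|/(2\eta)$. Since $\mathbb E|G_u|\le1$, this contributes at most $e^{-k/8}/\eta$ per query.

The total probability is at most $2Ne^{-k/8}/\eta\le\eta$. ∎

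*Proof of Theorem 4.* Let $p=\Pr[A^\ell(u)=\ell(u)]$, which also equals $\Pr[A^{\ell'}(u')=\ell'(u')]$. Write $y=\ell(u)$. Lemma 12 and (8) give
$$\Pr[A^{\ell^*}(u)=y]+\Pr[A^{\ell^*}(u')=-y]\ge2p-6\eta.$$

Now condition on $(u,S,G,E)$, which fixes $\ell^*$ and $y$. We have $\|\psi(u)-\psi(u')\|_\infty\le k/\sqrt T\le r$. No classifier can equal $y$ on the ball of radius $r$ around $\psi(u)$ and $-y$ on the one around $\psi(u')$. By soundness, the two conditional probabilities sum to at most $1+\alpha$. Hence
$$p\le\frac{1+\alpha}2+3\eta.$$

By Lemma 11 and Markov's inequality, with probability at least $1-3\eta/\varepsilon=1-\varepsilon/4$, at most an $\varepsilon$ fraction of the vertices are unstable for $\ell$. Some labeling with this property has success probability at most
$$\frac p{1-\varepsilon/4}\le p+\frac\varepsilon3\le\frac{1+\alpha}2+\varepsilon.$$
Take $F=F_\ell$ for this labeling. The $\ell_2$ statement follows because soundness at $\ell_2$ radius $r\sqrt d$ implies soundness at $\ell_\infty$ radius $r$. ∎

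### A.4 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* By the Gilbert–Varshamov bound, there is a set $\mathcal C\subseteq\{0,1\}^d$ with $|\mathcal C|\ge e^{d/8}$ and all pairwise Hamming distances greater than $d/4$. Let $\mu$ be uniform on $\mathcal C$. Any labeling $\xi\in\{\pm1\}^{\mathcal C}$ extends by the nearest-neighbor rule to a classifier that is $(\sqrt d/4)$-concentrated at all points of $\mathcal C$.

First fix $\tau$, and let $V=X+\tau Z$. Each coordinate of $X$ has variance at most $1/4$, so $I(X;V)\le d/(8\tau^2)$. Fano's inequality gives
$$\mathbb E\max_x\Pr[X=x\mid V]\le\frac{I(X;V)+\ln2}{d/8}\le\tau^{-2}+\frac{8\ln2}d.$$

The best accuracy for predicting $\xi_X$ from $V$ is $\frac12+\frac12\Gamma_\tau(\xi)$, where
$$\Gamma_\tau(\xi)=\mathbb E\Big|\sum_x\xi_x\Pr[X=x\mid V]\Big|.$$
For uniformly random $\xi$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\xi\,\Gamma_\tau\le\Big(\mathbb E\sum_x\Pr[X=x\mid V]^2\Big)^{1/2}\le\sqrt{\tau^{-2}+(8\ln2)/d}.\tag{10}$$

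It remains to find one $\xi$ that works for all $\tau$. The claimed bound is trivial if $d\le6$ or $\tau\le1$. Write $\lambda=\tau^{-2}\in(0,1)$.

If $d\ge400$, use the grid $\lambda\in\{j/(4d):1\le j\le4d\}$. Changing one label changes $\Gamma_\tau$ by at most $2/|\mathcal C|$. By McDiarmid's inequality, $\Gamma_\tau$ exceeds its mean by $1/(20d)$ with probability at most $\exp(-e^{d/8}/(800d^2))<1/(4d)$. So one $\xi$ avoids this event at every grid point. Adding noise cannot help prediction, so $\Gamma_\tau$ is nondecreasing in $\lambda$. Rounding $\lambda$ up to the grid and using (10) gives
$$\Gamma_\tau(\xi)\le\sqrt{\lambda+5.8/d}+\frac1{20d}\le\sqrt{\lambda+6/d}.$$

For the remaining dimensions $6<d<400$ we use a different example. Let $\mathcal C$ be a linear code with distance greater than $d/4$ and dimension $n\ge d/(8\ln2)$, which the linear Gilbert–Varshamov bound provides. Let $\xi$ be a uniformly random nontrivial character of $\mathcal C$. Parseval's identity gives (10) for this $\xi$ as well.

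To make one choice work for all $\tau$, let $\xi$ instead have flat Fourier spectrum on $\mathcal C\cong\mathbb F_2^n$, namely $\xi_x=(-1)^{x_1x_2+x_3x_4+\cdots}$, so that $|\widehat\xi(\chi)|^2\le2^{1-n}$ for all characters $\chi$, with $2^{-n}$ when $n$ is even. The Gaussian channel is invariant under the coordinate reflections induced by $\mathcal C$. The functions $\mathbb E[\chi(X)\mid V]$ are therefore orthogonal, and
$$\Gamma_\tau(\xi)^2\le\sum_\chi|\widehat\xi(\chi)|^2\,\mathbb E\big(\mathbb E[\chi(X)\mid V]\big)^2\le2^n\max_\chi|\widehat\xi(\chi)|^2\;\mathbb E\sum_x\Pr[X=x\mid V]^2.$$
For even $n$ this is at most $\tau^{-2}+6/d$ for all $\tau$, by the Fano bound above.

An even $n\ge d/(8\ln 2)$ is always available in this range. For $7\le d\le11$, take $n=2$, generated by two words with disjoint supports of size $\lfloor d/2\rfloor$. For $d\ge12$, a Hamming ball of radius $d/4$ has relative volume at most $\frac12e^{-d/8}$: its terms decrease geometrically with ratio at most $1/3$, and Stirling's bound shows that the largest is at most $\frac13e^{-d/8}$. The Gilbert–Varshamov bound then gives one spare dimension, which we discard if necessary. ∎

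*Proof of Proposition 6.* Use Lemma 10 with $m=\lfloor d/200\rfloor$ and $T=\lfloor m/8\rfloor$, and put $k=\lceil8\ln(100N)\rceil$. For large $d$ and $C_0$, we have $k\le m/8$ and $k/\sqrt T\le C_0\ln N/\sqrt d$.

Draw $u,S,u'$ as in Appendix A.3. Let $\ell\equiv1$. Let $\ell'$ equal $-1$ within distance $T$ of $u'$ and $1$ elsewhere. Then $u$ is stable for $\ell$, and $u'$ is stable for $\ell'$. Define $\ell^*$ by (9).

The labelings $\ell$ and $\ell'$ agree at all far queries of either run, and each run is independent of $S$. By the near-query argument of Lemma 12, passing to $\ell^*$ changes each run with probability at most $Ne^{-k/8}\le0.01$. Soundness gives
$$\Pr[A^\ell(u)=1]+\Pr[A^{\ell'}(u')=-1]\le1+\alpha+0.02.$$
One of the two terms is at most $\frac{1+\alpha}2+0.01$, and the same bound holds for some fixed starting vertex. ∎

## Appendix B. Proof for the THRS Construction Method

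*Proof of Lemma 7.* Let $X\sim\mu$. Write $O_j=(V,Y_1,\dots,Y_j)$, with $O_0=V$. Adding a feature does not change the earlier hints, so all these variables can be defined on one probability space. We show that each added feature satisfies
$$I\big(q(X);Y_j\mid O_{j-1}\big)\ge\beta.\tag{11}$$

Given $X$, the error $Y_j-f_j(X)=a\langle\nabla f_j(X),Z\rangle+sW_j$ is a centered Gaussian of variance at most $2s^2$. Hence
$$\Pr\big[|Y_j-f_j(X)|>2Ls\big]\le e^{-L^2}=\beta.\tag{12}$$

Let $\widehat X$ be drawn from the posterior of $q(X)$ given $O_{j-1}$, using fresh randomness. This is the denoised point for which $f_j$ satisfied (4). By the definition of conditional mutual information, the left side of (11) is the KL divergence between the laws of
$$\big(q(X),Y_j,O_{j-1}\big)\qquad\text{and}\qquad\big(\widehat X,Y_j,O_{j-1}\big).$$

Consider the set of triples $(v,y,o)$ with $|y-f_j(v)|>(2L+1)s$.

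- Under the first law it has probability at most $\beta$, by (12) and $|f_j(q(X))-f_j(X)|\le s$.
- Under the second law it has probability at least $5\beta-\beta=4\beta$, by (4), (12) and the triangle inequality.

KL divergence dominates the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$. By data processing, the divergence is therefore at least $(\sqrt{4\beta}-\sqrt\beta)^2=\beta$. This proves (11).

After $K$ additions, the chain rule gives
$$K\beta\le I\big(q(X);O_K\big)\le H.\qquad∎$$

## Appendix C. Limitations and Future Directions

**Computation.** THRS needs few evaluations of the base classifier, but the rest of the mechanism may be expensive. Algorithm 1 searches over all features, and the denoiser samples from a posterior under $\mu$. We prove no efficiency guarantee for either step, and no guarantee for learning them from a finite sample of $\mu$.

Theorem 1 does hold for any features satisfying (1) and for any denoiser that sees only $(V,Y)$. Replacing these components by learned ones can raise the miss rate, but it cannot invalidate a certificate.

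**Scope.** The guarantee concerns concentrated inputs, and says nothing about accuracy at the others. The constants are not optimized and do not give an improvement at the dimensions of current benchmarks. We report no experiments.

**Remaining gap.** Theorems 2 and 4 differ by a factor of order $(\log N)^{3/2}$. The exact dependence on the number of samples remains open.
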